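\documentclass[11pt, reqno]{amsart}

\usepackage{amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theo}{Theorem}
\newtheorem{Propo}{Proposition}
\newtheorem{Coro}{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}

\def\esp{\mathbb{E}}
\def\pb{\mathbb{P}}
\def\rl{\mathbb{R}}
\def\HH{\mathbb{H}}
\def\cB{\mathcal{B}}
\def\cT{\mathcal{T}}
\def\U{\mathbf{U}}
\def\N{\mathbf{N}}
\def\La{\mathbf{\Lambda}}
\def\ii{\mathrm{i}}
\def\lbd{\lambda}
\def\elaw{\stackrel{d}{=}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{On the infinite divisibility of the $s$-Logistic distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Bell-shape; Complete Bernstein function; Cumulative Tsallis entropy; Infinite divisibility; Self-decomposability; Tukey lambda distribution}

\subjclass[2020]{60E07; 60E10; 62E10; 32D15}

\begin{abstract}
The $s$-Logistic distribution, better known as Tukey's lambda distribution, is for $s>-1/2$ the symmetric maximizer of the cumulative Tsallis entropy at fixed variance. We prove that it is infinitely divisible if and only if $s\le 0$. In that case it has completely monotone jumps and a bell-shaped density, and it is a Gaussian mixture with infinitely divisible variance. For $-1\le s\le 0$ it is also self-decomposable. Infinite divisibility and bell-shape extend to the generalized lambda distributions with non-positive shape parameters, and to the symmetric maximizers of the dual cumulative Tsallis entropies of non-negative integer order. The proofs rest on a general criterion for the infinite divisibility of a difference of two dependent positive random variables.
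\end{abstract}

\maketitle

\section{Introduction and notations}

Let $X$ be a real random variable with distribution function $F$, quantile function $F^{-1}$ and standard deviation $\sigma_X$. Its cumulative Tsallis entropy of order $s>-1$ is
$$\Delta_s(X)\;=\;\frac1s\int_\rl F(x)\,(1-F(x)^s)\,dx,$$
the value at $s=0$ being the limit $-\int F\log F$. Dulac and Simon showed in Theorem 4 of \cite{DS} that for $s>-1/2$, the ratio $\Delta_s(X)/\sigma_X$ is maximized among symmetric laws by
$$\La_s\;=\;\frac{\U^s-(1-\U)^s}{s},$$
where $\U$ is uniform on $(0,1)$ and $\La_0=\log(\U/(1-\U))$ is the Logistic random variable. They called this law the $s$-Logistic, by analogy with the $q$-Gaussian laws which maximize the ordinary Tsallis entropy: in both families, a critical parameter separates bounded laws from heavy-tailed ones. The definition of $\La_s$ makes sense for every real $s$. It is the lambda distribution of Tukey, which goes back to \cite{HMTW} and whose asymmetric versions \cite{RS, FKML} are widely used in statistics.

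The heavy-tailed $q$-Gaussians are Student laws, and these have a rich additive structure. They are Gaussian variance mixtures. They are infinitely divisible by a theorem of Grosswald \cite{Gr}, and even self-decomposable \cite{Ha}. Their densities are bell-shaped, which means that the $j$-th derivative changes sign exactly $j$ times for every $j\ge0$. The Logistic law has the same properties, see \cite{BKS, K2}. In this paper we ask whether the analogy of \cite{DS} goes that far. \emph{Are the heavy-tailed $s$-Logistic laws infinitely divisible?} In other words, is the maximal entropy reached by a L\'evy process? We have not found this question in the literature for any $s<0$.

The usual criteria are hard to apply, because neither the density nor the characteristic function of $\La_s$ is explicit in general. For $s<0$ the Pareto variables $\U^s$ and $(1-\U)^s$ are both infinitely divisible, but each is a function of the other. The closest earlier results concern a single positive variable. Bosch and Simon \cite{BS} proved that all negative powers of Beta variables are infinitely divisible, and characterized their self-decomposability. The recent work \cite{WY} on powers of generalized gamma convolutions is one-sided as well. Kwa\'snicki \cite{K2} and Kwa\'snicki and Simon \cite{KS} characterized bell-shaped densities on the line, through an exponential representation of the Fourier transform. For $\La_s$, the whole difficulty is to establish such a representation.

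In Section 2 we show that a difference $Y-Z$ of dependent positive variables is infinitely divisible as soon as their joint Laplace exponent is a complete Bernstein function in each variable. Under one more assumption, we compare its L\'evy measure with those of the laws of $Y$ tilted by $e^{-wZ}$, see Theorem \ref{Diff}. In Section 3 we check these assumptions by Descartes' rule of signs. This gives infinite divisibility and bell-shape for a six-parameter family containing $\La_s$ for all $s\le0$, see Theorem \ref{Bell}. In Section 4 we prove self-decomposability for a subfamily containing $\La_s$ for $-1\le s\le0$, see Theorem \ref{Self}. Section 5 returns to entropies. It answers the above question in Theorem \ref{Main}, and treats the dual entropies of \cite{DS} at non-negative integer orders.

\medskip

We now fix some notations. A Pick function is a holomorphic function on $\HH=\{\im z>0\}$ with non-negative imaginary part. A complete Bernstein function (CBF) is a function on $(0,\infty)$ of the form
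$$g(z)\;=\;c+dz+\int_{(0,\infty)}\frac{z}{z+r}\,\frac{\Phi(dr)}{r},$$
with $c,d\ge0$ and $\Phi$ a positive measure, which we call the spectral measure of $g$. We use the following standard facts, see Chapters 2, 6 and 7 in \cite{SSV}. A non-negative function is a CBF if and only if it has a holomorphic extension to $\mathbb{C}\setminus(-\infty,0]$ which is Pick on $\HH$, and $\Phi$ is then the vague limit of $\pi^{-1}\im g(-r+\ii\varepsilon)\,dr$ as $\varepsilon\downarrow0$. If $g\neq0$, then $0\le\arg g(z)\le\arg z$ on $\HH$, and $z/g(z)$ is a CBF. These functions form a convex cone which is closed under composition and pointwise limits. Pointwise convergence entails the vague convergence of spectral measures on $(0,\infty)$.

We write $X\in\cB$ if $X$ is infinitely divisible with completely monotone jumps, that is, with a L\'evy density $\nu$ of the form
$$\nu(\pm x)\;=\;\int_{(0,\infty)}e^{-rx}\,\Phi_\pm(dr),\qquad x>0,$$
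for two positive measures $\Phi_\pm$. Such an $X$ is self-decomposable if and only if $x\nu(x)$ and $x\nu(-x)$ are non-increasing on $(0,\infty)$, see Corollary 15.11 in \cite{Sa}. If the Laplace exponent of a positive random variable is a CBF, then this variable belongs to $\cB$ and $\Phi_+$ is the spectral measure of the exponent. For $k>0$, we say that a measure $\Phi$ on $(0,\infty)$ \emph{crosses the level $k$} if for every $\rho>0$,
\begin{equation}
\label{Cross}
\Phi(dr)\le k\,dr\ \text{ on }(0,\rho)\qquad\text{or}\qquad\Phi(dr)\ge k\,dr\ \text{ on }(\rho,\infty).
\end{equation}
This property is preserved by vague limits. If a locally finite $\Phi$ crosses every integer level $k\ge1$, then it has a density $\varphi$ such that each $\varphi-k$ changes sign at most once. We will need the two following results.

\medskip

\noindent\textbf{(R)} (Rogers \cite{Ro}; Theorem 3.3 and Remark 3.4 in \cite{K1}.) Suppose that $\esp[e^{\ii tX}]=e^{\kappa(\ii t)}$ for all $t>0$, where $\kappa(\tau)/\tau$ is a Pick function. Then $X\in\cB$, and $\Phi_+$ is the vague limit on $(0,\infty)$ of $\pi^{-1}\im\kappa(r+\ii\varepsilon)\,dr$.

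\medskip

\noindent\textbf{(K)} (Kwa\'snicki; Theorem 1.1 in \cite{K2}.) Suppose that $X\in\cB$ has a smooth density which is monotone near $\pm\infty$, and that $\Phi_+$ and $\Phi_-$ cross every integer level. Then this density is bell-shaped.

\section{Differences of dependent random variables}

In this section $(Y,Z)$ is a random vector with values in $(0,\infty)^2$, and
$$\ell(z,w)\;=\;-\log\esp\big[e^{-zY-wZ}\big],\qquad z,w>0.$$
The characteristic function of $Y-Z$ corresponds to the imaginary points $(z,w)=(-\ii t,\ii t)$, which lie on the boundary of the domain
$$\cT\;=\;\{(z,w)\in(\mathbb{C}\setminus\{0\})^2,\ |\arg z|+|\arg w|<\pi\}.$$
The next proposition allows us to reach this boundary from information on one variable at a time. In logarithmic coordinates it is an instance of the classical cross theorem, or flat tube theorem, for separately holomorphic functions, see \cite{JP}. We include the standard Fourier argument.

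\begin{Propo}
\label{Tube}
Let $g:(0,\infty)^2\to(0,\infty)$ be continuous and a CBF in each variable. Then $g$ extends holomorphically to $\cT$, where it satisfies
$$\re\left(\frac{g(z,w)}{\sqrt z\,\sqrt w}\right)\;>\;0.$$
\end{Propo}

\begin{proof}
Call a continuous function $\Theta$ on $\rl^2$ admissible if its sections in either variable extend holomorphically to the strip $\{|\im\zeta|<\pi\}$, with a common bound. Let $\hat\Theta$ be the Fourier transform of $\Theta(\zeta,\omega)e^{-\zeta^2-\omega^2}$. Shifting the line of integration in the first variable, or in the second, gives
$$|\hat\Theta(k,l)|\;\le\;C\,e^{-\pi\max(|k|,|l|)}.$$
By Fourier inversion, every admissible function extends holomorphically to the convex set $\Omega=\{|\im\zeta|+|\im\omega|<\pi\}$.

Set $R(\zeta,\omega)=e^{-(\zeta+\omega)/2}g(e^\zeta,e^\omega)$ and $\Theta=(R-1)/(R+1)$. For $\omega$ real and $|\im\zeta|<\pi$ we have $|\arg R|\le|\im\zeta|/2$, and the same holds with the variables exchanged. Hence $\Theta$ is admissible with bound $1$, and $1/(\Theta-\lbd)$ is admissible for every complex $\lbd$ with $|\lbd|>1$. By the identity theorem, the extension of $\Theta$ to $\Omega$ omits all such $\lbd$. The maximum principle gives $|\Theta|<1$ on $\Omega$, so that $R=(1+\Theta)/(1-\Theta)$ is holomorphic there with positive real part.
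\end{proof}

For $w>0$, let $Y_w$ be a random variable with law proportional to $\esp[e^{-wZ};\,Y\in dx]$. Its Laplace exponent is $\ell(\cdot,w)-\ell(0,w)$. When $\ell(\cdot,w)$ is a CBF, we denote its spectral measure by $\Phi_w$. We stress that the vector $(Y,Z)$ is not assumed to be infinitely divisible below. In our applications it is carried by a curve.

\begin{theo}
\label{Diff}
Suppose that $\ell$ is a CBF in each variable.

{\em (a)} The random variable $X=Y-Z$ belongs to $\cB$.

{\em (b)} If moreover $z\mapsto\partial_w\ell(z,w)$ is a CBF for every $w>0$, then for every $w>0$ the measure $\Phi_+$ of $X$ satisfies
$$\Phi_+\le\Phi_w\ \text{ on }(0,w)\qquad\text{and}\qquad\Phi_+\ge\Phi_w\ \text{ on }(w,\infty).$$
\end{theo}

\begin{proof}
Extend $\ell$ to $\cT$ by Proposition \ref{Tube}. Let $\alpha\in[0,\pi/2)$ and $\tau=\ii t\in\HH$, so that $\re t>0$. The point $(te^{-\ii\alpha},te^{\ii\alpha})$ belongs to $\cT$, because the moduli of its arguments add up to $2\max(|\arg t|,\alpha)$. Set
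$$\kappa_\alpha(\tau)\;=\;-\ell(te^{-\ii\alpha},te^{\ii\alpha}).$$
Then $\kappa_\alpha(\tau)/\tau=\ii\,\ell(te^{-\ii\alpha},te^{\ii\alpha})/t$ is a Pick function by Proposition \ref{Tube}. For $t>0$, analytic continuation and dominated convergence give
$$e^{\kappa_\alpha(\ii t)}\;=\;\esp\big[\exp(-te^{-\ii\alpha}Y-te^{\ii\alpha}Z)\big]\;\longrightarrow\;\esp\big[e^{\ii tX}\big]\qquad\text{as }\alpha\to\pi/2.$$
If $t>0$ is small, the middle term stays within $1/2$ of $1$ for all $\alpha$. By continuity in $\alpha$, the number $\kappa_\alpha(\ii t)$ is then its principal logarithm, and remains bounded. A family of Pick functions which is bounded at one point is normal. Hence $\kappa_\alpha\to\kappa$ locally uniformly along some sequence $\alpha\to\pi/2$, and (a) follows from (R).

For (b), fix $w_0>0$ and consider the positive continuous function
$$D(z,w)\;=\;\frac{\ell(z,w)-\ell(z,w_0)}{w-w_0}\;=\;\int_0^1\partial_w\ell\big(z,w_0+u(w-w_0)\big)\,du.$$
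It is a CBF in $z$ by assumption. If $d$ and $\Psi$ are the linear coefficient and the spectral measure of $\ell(z,\cdot)$, then
$$D(z,1/w)\;=\;d+\int\frac{w}{1+rw}\,\frac{\Psi(dr)}{w_0+r},$$
which is a CBF in $w$. Proposition \ref{Tube} applied to $D(z,1/w)$ shows that $D$ extends to $\cT$ with $\re(D(z,w)\sqrt w/\sqrt z)>0$. The identity $(w-w_0)D(z,w)=\ell(z,w)-\ell(z,w_0)$ persists on $\cT$. At the point $(te^{-\ii\alpha},te^{\ii\alpha})$ we have $\sqrt w/\sqrt z=e^{\ii\alpha}$, and this point tends to $(-\tau,\tau)$ as $\alpha\to\pi/2$. Passing to the limit along the above sequence, we find that
$$H(\tau)\;=\;\frac{\kappa(\tau)+\ell(-\tau,w_0)}{\tau-w_0}$$
is a Pick function. Let $\mu\ge0$ be the vague limit of $\pi^{-1}\im H(r+\ii\varepsilon)\,dr$. The function $\varepsilon H(r+\ii\varepsilon)$ is locally bounded and tends to $0$ for almost every $r$. Taking boundary values of the imaginary part of $(\tau-w_0)H(\tau)$ therefore gives
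$$\Phi_+(dr)-\Phi_{w_0}(dr)\;=\;(r-w_0)\,\mu(dr)$$
on $(0,\infty)$, which is (b).
\end{proof}

Since the point $w$ in (b) is at our disposal, several properties pass from the tilted laws to the difference.

\begin{Coro}
\label{Trans}
Under the assumptions of Theorem \ref{Diff} {\em (b)}, the following holds.

{\em (a)} If all the measures $\Phi_w$ cross a given level $k$, then so does $\Phi_+$.

{\em (b)} If all the variables $Y_w$ are self-decomposable, then $x\nu(x)$ is non-increasing on $(0,\infty)$.
\end{Coro}

\begin{proof}
For (a), take $w=\rho$ in \eqref{Cross}. For (b), fix $x>0$ and take $w=1/x$. Then
$$-(x\nu(x))'\;=\;\int(rx-1)\,e^{-rx}\,\Phi_+(dr)\;\ge\;\int(rx-1)\,e^{-rx}\,\Phi_w(dr)\;\ge\;0,$$
the last inequality being the self-decomposability of $Y_w$.
\end{proof}

\begin{Rem}
Here is a first illustration, in the terminology of \cite{Bo}. Let $\xi$ have a hyperbolically completely monotone density $f$, and take $Y=A\xi$ and $Z=B/\xi$ with $A,B>0$. The densities proportional to $f(x)e^{-c/x}$ and to $x^{-1}f(x)e^{-c/x}$ are of the same type, and hence define generalized gamma convolutions. The first fact shows that $\ell(\cdot,w)$ is a CBF with non-decreasing spectral density. The second shows that $1/\partial_w\ell(\cdot,w)$ is a Stieltjes function, so that $\partial_w\ell(\cdot,w)$ is a CBF. The same applies to $1/\xi$. By Corollary \ref{Trans} (a), used at all real levels, $A\xi-B/\xi$ is an extended generalized gamma convolution. For $\xi$ lognormal, these are Johnson's $S_U$ distributions.
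\end{Rem}

\section{A rule of signs and the bell-shape}

For $a\ge0$ and an integer $m\ge0$, the function
$$G_{m,a}(u)\;=\;\int_0^u\frac{t^m}{(1-t)^{1+a}}\,dt$$
is an increasing bijection from $(0,1)$ onto $(0,\infty)$. Throughout this section we fix $A,B>0$, two real numbers $a,b\ge0$ and two integers $m,n\ge0$, and we consider
\begin{equation}
\label{Family}
X\;=\;Y-Z,\qquad Y\;=\;A\,G_{m,a}(1-\U),\qquad Z\;=\;B\,G_{n,b}(\U).
\end{equation}
The quantile function of $X$ has derivative
\begin{equation}
\label{Quant}
(F^{-1})'(u)\;=\;\frac{A\,u^m}{(1-u)^{1+a}}\,+\,\frac{B\,(1-u)^n}{u^{1+b}}\cdot
\end{equation}
For $m=n=0$ we obtain, up to translation, all the generalized lambda distributions of \cite{RS, FKML} with non-positive shape parameters $-a$ and $-b$. If moreover $A=B=1$ and $a=b=-s$, then $X\elaw\La_s$. The family is invariant under the exchange of $Y$ and $Z$, so that it will suffice to work with one of the two variables.

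Set $q(x)=\pb[Y>x]$, so that $\U=q(Y)$. The density of $Y$ is
$$f\;=\;-q'\;=\;A^{-1}q^{1+a}(1-q)^{-m},$$
and $Z=\eta(Y)$, where $\eta=B\,G_{n,b}\circ q$ is a decreasing bijection of $(0,\infty)$.

\begin{Propo}
\label{Signs}
For every non-zero real polynomial $P$, there is a signed measure $\mu_P$ on $(0,\infty)$ such that
$$f(x)\,P(\eta(x))\;=\;\int e^{-rx}\,\mu_P(dr),\qquad x>0,$$
with absolute convergence. Moreover, there is a non-zero real polynomial $\Pi$ with $\deg\Pi\le\deg P$, whose roots all lie in $(0,\infty)$, such that $\Pi\mu_P\ge0$.
\end{Propo}

\begin{proof}
Let $S(u)$ be the number of sign changes of a real sequence $(u_k)_{k\ge0}$, zeros being discarded. For a power series $g$, let $S(g)$ be that of its coefficients. If $\alpha_ku_{k+1}=\beta_ku_k+v_k$ with $\alpha_k>0$ and $\beta_k\ge0$, then
$$S(u)\;\le\;S(u_0,v_0,v_1,\ldots).$$
Indeed, whenever $u_{k+1}$ starts a run of constant sign, $u_k$ is zero or of the opposite sign, so that $v_k$ has the sign of $u_{k+1}$. Applying this to the coefficients of $g/(1-q)$ and of $g$, we obtain for every $c\ge0$
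\begin{equation}
\label{Rolle}
S\big(g/(1-q)\big)\;\le\;S(g)\qquad\text{and}\qquad S(g)\;\le\;1+S\big((1-q)g'-cg\big).
\end{equation}
Set $h(q)=B\,G_{n,b}(q)$. The operator $(1-q)\frac{d}{dq}-c$ maps $(1-q)^{-c}P(h)$ to $Bq^n(1-q)^{-c-b}P'(h)$. By \eqref{Rolle} and an induction on the degree, $S((1-q)^{-c}P(h))\le\deg P$ for all $c\ge0$.

Since $-\frac{d}{dx}=f\frac{d}{dq}$, we have $(-1)^j(fP(\eta))^{(j)}=q^{1+(j+1)a}g_j(q)$, where
$$g_0\;=\;\frac{P(h)}{A(1-q)^m}\qquad\text{and}\qquad g_{j+1}\;=\;\frac{qg_j'+(1+(j+1)a)\,g_j}{A(1-q)^m}\cdot$$
If $P(y)=y^i$, all these series have non-negative coefficients. Thus $f\eta^i$ is completely monotone and vanishes at infinity, and Bernstein's theorem gives $\mu_P$ by linearity. For a general $P$, the first inequality in \eqref{Rolle} shows that $S(g_j)\le\deg P$ for all $j$. By Descartes' rule for power series, see Part V in \cite{PS}, every derivative of $fP(\eta)$ has at most $\deg P$ zeros on $(0,\infty)$.

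By the Post--Widder formula, see Chapter VII in \cite{Wi}, $\mu_P$ is the vague limit on $(0,\infty)$ of the measures
$$\mu_j(dr)\;=\;\frac{(-1)^j}{j!}\,(j/r)^{j+1}\,(fP(\eta))^{(j)}(j/r)\,dr,$$
whose total variations are locally bounded uniformly in $j$. For each $j$ there is a polynomial $\Pi_j$ of degree at most $\deg P$, whose largest coefficient has modulus one, such that $\Pi_j\mu_j\ge0$. Any limit point $\Pi$ of the $\Pi_j$ is non-zero and satisfies $\Pi\mu_P\ge0$. It remains to remove from $\Pi$ the factors which do not vanish on $(0,\infty)$, and to adjust the sign.
\end{proof}

We now approximate the weight $e^{-wZ}$ by $(1-wZ/N)_+^N$. The resulting laws are convolutions of exponentials with a mixture of exponentials, which is the structure used in \cite{Si, K2} to produce bell-shaped densities. The derivative in $w$ is handled as in the Hermite--Biehler theorem, by showing that a real pencil of functions has no zero in $\HH$.

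\begin{Propo}
\label{Tilt}
For the vector $(Y,Z)$ in \eqref{Family} and every $w>0$, both $\ell(\cdot,w)$ and $\partial_w\ell(\cdot,w)$ are CBFs, and $\Phi_w$ crosses every integer level.
\end{Propo}

\begin{proof}
Fix $N\ge2$, and set $c=N/w$ and $x_c=\eta^{-1}(c)>0$. For a non-zero polynomial $P$, the measure $\tilde\mu_P=e^{-rx_c}\mu_P$ has finite absolute moments of all orders, and
$$L_P(z)\;:=\;\esp\big[e^{-zY}P(Z);\,Z<c\big]\;=\;\int_{x_c}^\infty e^{-zx}f(x)P(\eta(x))\,dx\;=\;e^{-zx_c}\int\frac{\tilde\mu_P(dr)}{z+r}\cdot$$
This extends $L_P$ to $\mathbb{C}\setminus(-\infty,0]$. Suppose that $\deg P\le N$ and that $(c-y)^{N-1}$ divides $P(y)$. The moments of $\tilde\mu_P$ are, up to sign, the derivatives of $fP(\eta)$ at $x_c$, so that those of order at most $N-2$ vanish. Let $\Pi$ be given by Proposition \ref{Signs}. The quotient $(\Pi(-z)-\Pi(r))/(z+r)$ is a polynomial in $r$ of degree at most $N-1$, and its coefficient of $r^{N-1}$ does not depend on $z$. Hence
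\begin{equation}
\label{Key}
\Pi(-z)\,e^{zx_c}L_P(z)\;=\;C+\int\frac{\Pi(r)\,\tilde\mu_P(dr)}{z+r}
\end{equation}
for some real constant $C$, and $C=0$ if $(c-y)^N$ divides $P(y)$. Since $\Pi\tilde\mu_P\ge0$ and $L_P$ is not identically zero, the right-hand side either has negative imaginary part on $\HH$, or is a non-zero constant. In particular, $L_P$ has no zero in $\HH$.

Take first $P_N(y)=(1-y/c)^N$. Then $C=0$ and $0<L_{P_N}\le1$ on $(0,\infty)$. We may write $\Pi(-z)=\prod_i(z+r_i)$ with $r_i>0$, and denoting by $\Sigma(z)$ the integral in \eqref{Key} we get
$$-\log L_{P_N}(z)\;=\;zx_c+\sum_i\log(z+r_i)-\log\Sigma(z).$$
On $\HH$, the imaginary part of $-\log\Sigma$ lies in $[0,\pi]$. Therefore $-\log L_{P_N}$ is a CBF whose spectral measure has density
$$\#\{i,\ r_i<r\}+\chi(r),\qquad\text{with }0\le\chi\le1.$$
This measure crosses every integer level $k$: the first alternative in \eqref{Cross} holds if fewer than $k$ of the $r_i$ lie in $(0,\rho]$, and the second holds otherwise. As $N\to\infty$, we have $-\log L_{P_N}(z)\to\ell(z,w)$ for every $z>0$. This proves the claims on $\ell(\cdot,w)$ and $\Phi_w$.

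Set next $Q_N(y)=y(1-y/c)^{N-1}$ and $R_N=L_{Q_N}/L_{P_N}$. For every real $\lbd$, the above applies to the non-zero polynomial $Q_N-\lbd P_N$ and shows that $R_N\neq\lbd$ on $\HH$. Thus either $R_N$ or $-R_N$ is a Pick function. For $z>0$, the number $R_N(z)$ is the mean of $Z/(1-Z/c)$ under the probability measure proportional to $e^{-zY}P_N(Z)\mathbf{1}_{\{Z<c\}}\,d\pb$, and $-R_N'(z)$ is the covariance of this variable with $Y$. This covariance is negative, since $Z$ is a decreasing function of $Y$. So $R_N$ is positive and increasing on $(0,\infty)$, and it is a CBF. Finally, $R_N(z)\to\partial_w\ell(z,w)$ by dominated convergence.
\end{proof}

\begin{theo}
\label{Bell}
For all $A,B>0$, all $a,b\ge0$ and all integers $m,n\ge0$, the random variable $X$ in \eqref{Family} belongs to $\cB$ and has a bell-shaped density. If $(A,a,m)=(B,b,n)$, then
$$X\;\elaw\;\sqrt V\,\N,$$
where $\N$ is standard Gaussian and $V\in\cB$ is positive and independent of $\N$.
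\end{theo}

\begin{proof}
By Proposition \ref{Tilt}, applied to $(Y,Z)$ and to $(Z,Y)$, both vectors satisfy the assumptions of Theorem \ref{Diff} (b). Hence $X\in\cB$, and by Corollary \ref{Trans} (a) both $\Phi_+$ and $\Phi_-$ cross every integer level. By \eqref{Quant}, the density $1/(F^{-1})'(F(x))$ of $X$ is smooth on $\rl$ and monotone near $\pm\infty$. It is bell-shaped by (K).

If $(A,a,m)=(B,b,n)$ then $X$ is symmetric, and the L\'evy--Khintchine formula reads
$$-\log\esp\big[e^{\ii tX}\big]\;=\;d\,t^2+\int\frac{2t^2}{t^2+r^2}\,\frac{\Phi_+(dr)}{r}$$
for some $d\ge0$. The right-hand side is a CBF of the variable $t^2/2$ which vanishes at zero, and we take it as the Laplace exponent of $V$. Since $X$ has no atom, $V$ is positive.
\end{proof}

\begin{Rem}
\label{Skew}
When $a=b=m=n=0$, the theorem can be checked directly from
$$\esp\big[e^{\tau X}\big]\;=\;\frac{\Gamma(1-A\tau)\,\Gamma(1+B\tau)}{\Gamma(2-(A-B)\tau)}\cdot$$
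For $A\ge B$, the density of $\Phi_+$ is $\lfloor Ar\rfloor-\lfloor((A-B)r-1)_+\rfloor$. It has downward jumps if $A/B$ is irrational. Hence the laws in Theorem \ref{Bell} are not all extended generalized gamma convolutions, and level crossing cannot be improved to monotonicity in this generality.
\end{Rem}

\section{Self-decomposability}

In this section $m=n=0$. By Corollary \ref{Trans} (b), we have to show that the tilted variables $Y_w$ are self-decomposable. They are affine functions of negative powers of a variable $W$ with density
\begin{equation}
\label{Wdens}
\frac{K(1-q)}{\int_0^1K(p)\,dp},\qquad q\in(0,1),
\end{equation}
where $K$ is, for $b>0$, a Fr\'echet distribution function. Following the strategy of \cite{BS} for Beta variables, we will identify these powers with perpetuities of spectrally negative L\'evy processes. The hypergeometric formulas of \cite{BS} have no counterpart here, and we replace them by the next proposition.

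\begin{Propo}
\label{Ratio}
Let $K$ be the distribution function of a finite sum of independent gamma variables, and let $W$ have density \eqref{Wdens}. There is a bounded and completely monotone probability density $g$ on $(0,\infty)$ such that
$$\phi(z)\;:=\;\frac{\esp[W^z]}{\esp[W^{z-1}]}\;=\;1-\int_0^\infty e^{-zy}g(y)\,dy,\qquad z>0.$$
\end{Propo}

\begin{proof}
Let $T=\sum\beta_i\delta_{t_i}$ be a non-zero, finitely supported positive measure on $[0,\infty)$, with total mass $|T|$. Let $h_T$ be the function on $(0,\infty)$ with Laplace transform $\prod(\lbd+t_i)^{-\beta_i}$. Then $K$ is a multiple of some $h_T$. Taking Laplace transforms, one checks that
$$p\,h_T(p)=\int h_{T+\delta_t}(p)\,T(dt),\qquad h_{T+\delta_0}(p)=\int_0^ph_T,\qquad h_{T+\delta_0}=h_{T+\delta_t}+t\,h_{T+\delta_t+\delta_0}.$$
For $z>0$, set $J(T)=\int_0^1(1-p)^{z-1}h_T(p)\,dp$ and $M(T)=J(T)/J(T+\delta_0)$. An integration by parts gives $\int_0^1(1-p)^zh_T(p)\,dp=zJ(T+\delta_0)$. Hence $\phi(z)=z/M(T)$, and the first identity yields $J(T)=zJ(T+\delta_0)+\int J(T+\delta_t)\,T(dt)$. Dividing by $J(T+\delta_0)$ and using the third identity, we obtain
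\begin{equation}
\label{Fraction}
M(T)\;=\;z+\int\frac{M(T+\delta_t)}{M(T+\delta_t)+t}\,T(dt).
\end{equation}
In particular $z\le M(T)\le z+|T|$.

Set $M_0(T)=z$ for all $T$, and define $M_{j+1}(T)$ as the right-hand side of \eqref{Fraction} with $M$ replaced by $M_j$. Each $M_j(T)$ is a CBF of $z$. If $T$ is supported by $[0,t_*]$, then so are all the measures which appear in the iteration. For $t\le t_*$, the map $\log x\mapsto\log(x/(x+t))$ is Lipschitz on $\{x\ge z\}$ with constant $\theta=t_*/(z+t_*)<1$. By induction,
$$|\log M(T)-\log M_j(T)|\;\le\;\theta^j\log\left(1+\frac{|T|+j}{z}\right)\;\longrightarrow\;0.$$
Thus $M(T)$ is a CBF of $z$, and so is $\phi$. We have $\phi(0+)=0$ because $\esp[W^{-1}]=\infty$, and $0\le1-\phi(z)\le|T|/z$. Therefore $\phi(z)=\int_0^\infty(1-e^{-zy})g(y)\,dy$, where $g$ is completely monotone with total mass one and $g(0+)\le|T|$.
\end{proof}

\begin{Propo}
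\label{Perp}
With the notations of Proposition \ref{Ratio}, the random variable $W^{-a}$ is self-decomposable for every $a\in(0,1)$.
\end{Propo}

\begin{proof}
For $\re\lbd>0$, let $v=v_\lbd$ be the continuous solution on $[0,\infty)$ of the Volterra equation
\begin{equation}
\label{Volt}
(1+\lbd e^y)\,v(y)\;=\;\frac{g(y)}{1+\lbd}+\int_0^yg(y-x)\,v(x)\,dx.
\end{equation}
Its Neumann series is dominated by $\sum_{k\ge1}g^{*k}$, whose Laplace transform is finite on $(0,\infty)$. Hence the Laplace transform of $v_\lbd$ is holomorphic in $\lbd$, and $v_\lbd>0$ for $\lbd>0$. We claim that
\begin{equation}
\label{Resol}
\frac{\esp[W^z/(W+\lbd)]}{\esp[W^z]}\;=\;\frac1{1+\lbd}+\int_0^\infty e^{-zy}v_\lbd(y)\,dy,\qquad z>0.
\end{equation}
Both sides are bounded as $z\to\infty$ and satisfy $\phi(z)H(z)+\lbd H(z-1)=1$ for $z>1$. This follows from the definition of $\phi$ for the left-hand side, and from \eqref{Volt} for the right-hand side. Since $\phi\le1$, their difference $d$ satisfies $|d(z+1)|\ge|\lbd|\,|d(z)|$. This proves \eqref{Resol} for $\lbd>1$, and for all $\lbd$ by analyticity.

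We next show that $v$ decreases when $\lbd>0$, adapting a classical argument for renewal equations with log-convex kernels \cite{dBE}. Set $\bar g(y)=\int_y^\infty g$ and $\beta=-g'/g>0$. The function $\beta$ is non-increasing by log-convexity, whence $g\le\beta\bar g$ and, in particular, $g(0)^2\le-g'(0+)\le\infty$. The function $\omega(y)=(1+\lbd e^y)v(y)$ is continuously differentiable on $(0,\infty)$, with
$$\omega'(y)\;=\;g(y)v(y)+\frac{g'(y)}{1+\lbd}+\int_0^yg'(y-x)\,(v(x)-v(y))\,dx.$$
Since $v(0)=g(0)/(1+\lbd)^2$, we have $\omega'<0$ near zero. Suppose that $\omega'$ has a first zero $y$. Then $v$ decreases on $[0,y]$, and using $g'(y-x)\le-\beta(y)g(y-x)$ we get
\begin{align*}
\omega'(y)\;&\le\;\beta(y)\left(\bar g(y)v(y)-\frac{g(y)}{1+\lbd}-\int_0^yg(y-x)\,(v(x)-v(y))\,dx\right)\\
&=\;\beta(y)\,(v(y)-\omega(y))\;<\;0,
\end{align*}
a contradiction. Hence $\omega$ decreases, and so does $v$.

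We now integrate \eqref{Resol} with the help of the formula
$$1-q^a\;=\;\frac{\sin\pi a}{\pi}\int_0^\infty\left(\frac1{q+\lbd}-\frac1{1+\lbd}\right)\lbd^a\,d\lbd,\qquad q\in(0,1).$$
This gives $\esp[W^{z+a}]/\esp[W^z]=1-\int_0^\infty e^{-zy}\bar v(y)\,dy$, for a non-negative and non-increasing function $\bar v$ with integral $1-\esp[W^a]$. Consequently,
$$\Psi(u)\;=\;u\,\frac{\esp[W^{a(u+1)}]}{\esp[W^{au}]}\;=\;u-u\int_0^\infty e^{-ux}\,a^{-1}\bar v(x/a)\,dx$$
is the exponent $\log\esp[e^{u\xi_1}]$ of a L\'evy process $\xi$ without positive jumps, with mean $\Psi'(0+)=\esp[W^a]>0$. By Proposition 2 in \cite{BY}, the perpetuity $I=\int_0^\infty e^{-\xi_t}dt$ of such a process satisfies
$$\esp[I^{-k}]\;=\;\Psi'(0+)\,\frac{\Psi(1)\cdots\Psi(k-1)}{(k-1)!},\qquad k\ge1.$$
The right-hand side equals $\esp[W^{ak}]$, and $W$ is bounded, so that $I\elaw W^{-a}$. Finally, $\xi$ reaches every level $x>0$ without overshoot. Splitting the integral at this time writes $I$ as the sum of an independent term and of a copy of $e^{-x}I$, which is self-decomposability.
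\end{proof}

\begin{theo}
\label{Self}
If $m=n=0$ and $a,b\in[0,1]$, then the random variable $X$ in \eqref{Family} is self-decomposable for all $A,B>0$.
\end{theo}

\begin{proof}
Self-decomposability is preserved by affine maps and by weak limits, so we may suppose $a,b\in(0,1)$. Then $Y_w\elaw A(W^{-a}-1)/a$, where $W$ has density \eqref{Wdens} with
$$K(p)\;=\;\exp(-wB\,p^{-b}/b).$$
This is the distribution function of a multiple of a negative power of an exponential variable. Such a variable is a generalized gamma convolution, that is, a weak limit of finite sums of independent gamma variables; see Theorem 4 in \cite{BS}. By bounded convergence, $W$ is then a weak limit of variables covered by Proposition \ref{Perp}, and $Y_w$ is self-decomposable. Proposition \ref{Tilt} and Corollary \ref{Trans} (b) show that $x\nu(x)$ is non-increasing on $(0,\infty)$. Exchanging $Y$ and $Z$ gives the same for $x\nu(-x)$.
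\end{proof}

\section{The maximizers of cumulative entropies}

We can now answer the question of the introduction.

\begin{theo}
\label{Main}
For every real $s$, the following assertions are equivalent.
\begin{itemize}
\item[(i)] $s\le0$.
\item[(ii)] $\La_s$ is infinitely divisible.
\item[(iii)] $\La_s$ is infinitely divisible with completely monotone jumps.
\item[(iv)] $\La_s$ has a bell-shaped density.
\item[(v)] $\La_s\elaw\sqrt V\,\N$ for some positive infinitely divisible $V$ independent of $\N$.
\end{itemize}
If $s\ge-1$, they are also equivalent to the self-decomposability of $\La_s$.
\end{theo}

\begin{proof}
For $s\le0$, apply Theorems \ref{Bell} and \ref{Self} with $A=B=1$, $m=n=0$ and $a=b=-s$. For $s>0$, the variable $\La_s$ is bounded and not constant. It is therefore not a Gaussian mixture, it is not infinitely divisible by Corollary 24.4 in \cite{Sa}, and its density is not bell-shaped by Hirschman's theorem \cite{Hi}.
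\end{proof}

This determines when the sharp bound of \cite{DS} remains sharp for L\'evy processes.

\begin{Coro}
\label{Range}
Let $s>-1/2$. The supremum of $\Delta_s(X)/\sigma_X$ over symmetric infinitely divisible laws with $0<\sigma_X<\infty$ equals the supremum over all symmetric laws with $0<\sigma_X<\infty$ if and only if $s\le0$.
\end{Coro}

\begin{proof}
For $s\le0$ the maximizer $\La_s$ is infinitely divisible. Let $s>0$ and set $Q_s(u)=(u^s-(1-u)^s)/s$. For $X$ symmetric with unit variance, an integration by parts gives
$$\Delta_s(X)\;=\;\frac{s+1}{2}\int_0^1F^{-1}(u)\,Q_s(u)\,du\;=\;\frac{s+1}{2}\,\|Q_s\|_2\left(1-\frac12\left\|F^{-1}-\frac{Q_s}{\|Q_s\|_2}\right\|_2^2\right).$$
If the two suprema were equal, a multiple of $\La_s$ would be a weak limit of infinitely divisible laws. It would be infinitely divisible itself, which contradicts Theorem \ref{Main}.
\end{proof}

The picture is different for the dual cumulative Tsallis entropy. For a continuous variable $X$ and $s>-1$, it is defined in \cite{DS} by
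$$\nabla_{\!s}(X)\;=\;\esp\big[w_s(F(X))\,\bar\mu(X)\big],\qquad w_s(u)\;=\;\frac{1-(1-u)^{s+1}}{u},$$
where $\bar\mu(t)=\esp[t-X\,|\,X\le t]$.

\begin{Coro}
\label{Dual}
For every integer $n\ge0$, the maximizer of $\nabla_{\!n}$ among symmetric continuous laws with unit variance belongs to $\cB$. It has a bell-shaped density, and it is a Gaussian mixture with infinitely divisible variance.
\end{Coro}

\begin{proof}
We have $\bar\mu(F^{-1}(u))=F^{-1}(u)-u^{-1}\int_0^uF^{-1}$. By Fubini's theorem,
$$\nabla_{\!n}(X)\;=\;\int_0^1F^{-1}(u)\,J_n(u)\,du,\qquad J_n(u)\;=\;w_n(u)-\int_u^1\frac{w_n(t)}{t}\,dt,$$
and $J_n'(u)=(n+1)(1-u)^n/u$. For $X$ symmetric, we may replace $J_n(u)$ by $(J_n(u)-J_n(1-u))/2$, which is increasing and square integrable. By the Cauchy--Schwarz inequality, the quantile function of the unique maximizer is proportional to this function. Its derivative is thus \eqref{Quant} with $A=B$, $a=b=0$ and $m=n$, and Theorem \ref{Bell} applies.
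\end{proof}

\begin{Rem}
(a) For $s\le0$, Theorem \ref{Main} shows that $\La_s$ is the law at time one of a subordinated Brownian motion. For $-1\le s\le0$, it is also the stationary law of an Ornstein--Uhlenbeck process driven by a L\'evy process, see Section 17 in \cite{Sa}.

\medskip

(b) We have not settled the self-decomposability of $\La_s$ for $s<-1$, where the entropy $\Delta_s$ is no longer defined. Our proof uses $a\le1$ through the integral formula for $1-q^a$. We also do not know whether $\La_s$ is an extended generalized gamma convolution for $s<0$, as the Student and Logistic laws are. By Remark \ref{Skew}, this cannot follow from an argument which is valid on the whole family \eqref{Family}.

\medskip

(c) The order $n$ in Corollary \ref{Dual} has to be an integer for the rule of signs in Proposition \ref{Signs} to apply. We leave open the infinite divisibility of the maximizer of $\nabla_{\!s}$ for non-integer $s$.
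\end{Rem}

\end{document}
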